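# Iterative Sampling for Uniform Hypergraph Partitioning: What Each Round Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical hypergraph partitioning methods compute edge weights in rounds, and use the outcome of one round to choose the edges of the next. We ask how much is gained from each round. We work in the weighted planted $m$-uniform model of Ghoshdastidar and Dukkipati (JMLR, 2017), with sparsity $\alpha=n^{-a}$ and an arbitrary identifiable block tensor. In general, order $n/\alpha$ weights must be computed. We determine how sparse the hypergraph can be if this many are to suffice for an efficient method.

(i) With $R$ rounds, the critical exponent is $a=2\sqrt m\cos\frac{\pi}{R+1}$, up to an absolute additive constant.

(ii) With unrestricted adaptivity, the critical exponent has integer part $\lfloor\sqrt{4m+9}\rfloor-3$. It equals this integer for infinitely many $m$.

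The upper bounds come from a new sampling scheme whose runtime is nearly linear in the sample size. The lower bounds hold against polynomials of degree $n^{\Omega(1)}$ in adaptively sampled data. We also extend (i) to larger budgets.

## 1. Introduction

Many clustering problems in computer vision are described by similarities among $m$ points at a time (Govindu, 2005). These define a weighted $m$-uniform hypergraph with far too many edges to compute. A common remedy is to compute a few weights, form a rough idea of the clusters, and choose further edges accordingly (Chen and Lerman, 2009).

Ghoshdastidar and Dukkipati (2017) analysed edge sampling under a planted model. Their guarantees concern a single round of independent samples, and require the partition to remain visible after the adjacency tensor is collapsed to a matrix. Under a similar assortativity condition, Ahn et al. (2018) showed that a total edge weight of order $n$ is enough for any fixed accuracy. Iteration cannot improve the dependence on $n$ in such models.

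Without this condition the picture changes. The model then contains planted noisy $m$-XOR, where known efficient methods need about $n^{m/2}$ uniformly sampled non-zero weights (Feldman et al., 2015). Ghoshdastidar and Dukkipati leave open how to handle block tensors that merely have distinct slices, and how many samples are needed. They also propose an algorithm, Tetris, that resamples until convergence. This suggests a question which does not seem to have been asked: *what can be done with $R+1$ rounds of sampling that cannot be done with $R$?*

### 1.1 Contributions in this Paper

The answer is expressed through

$$c_R=2\cos\frac{\pi}{R+1},\qquad a_m=\min_{\ell\in\{3,4,\dots\}}\Big(\frac{m+2}{\ell}+\ell\Big)-3 .$$

Our first contribution is an iterative scheme, described in Section 3 and analysed in Section 4. For every identifiable model, it finds the partition from $O(n/\alpha)$ weights in $R$ rounds if $a\le c_R\sqrt m-5$. It does so in a bounded number of rounds if $a<\lfloor a_m\rfloor$. Thus two, three and four rounds reach roughly $\sqrt m$, $1.41\sqrt m$ and $1.62\sqrt m$, and the limit is roughly $2\sqrt m$.

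Our second contribution, in Section 5, is a converse for low-degree methods. They fail with $R$ rounds if $a>c_R\sqrt m+2$, and with any number of rounds if $a>a_m$. The proof rests on an unconditional bound on the short parity relations that any sampling scheme can discover in a random hypergraph.

### 1.2 Notations

We write $[k]=\{1,\dots,k\}$ and use $\oplus$ for symmetric difference. For a set $F$ of edges, $\partial F$ is the set of vertices lying in an odd number of them. Unless stated otherwise, asymptotics refer to $n\to\infty$ with all model parameters fixed.

## 2. Formal Description of the Problem

Fix $m\ge4$, $k\ge2$, a symmetric tensor $\mathbf B\in[0,1]^{k\times\dots\times k}$ of order $m$, and a positive probability vector $\eta$ on $[k]$. The labels $\psi_1,\dots,\psi_n$ are independent with law $\eta$. Given the labels, the weights $w_e\in[0,1]$ of the $m$-subsets of $[n]$ are independent, with

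$$\mathsf E\,w_{\{i_1,\dots,i_m\}}=\alpha\,\mathbf B_{\psi_{i_1}\dots\psi_{i_m}},\qquad \alpha=n^{-a},\quad a\ge 0 .$$

The model is *identifiable* if the $k$ slices $\mathbf B_{c\,\cdot\dots\cdot}$ are distinct. The error $\mathsf{Err}$ of an estimate is the number of mislabelled vertices, minimised over permutations of $[k]$.

A *scheme* knows $n,m,k,a$, may use random coins, and learns $w_e$ by querying $e$. Repeating a query returns the same weight. An $R$-round scheme submits $R$ batches of queries, each chosen from the answers to earlier batches. Bounds on queries and rounds must hold for every input. We write the budget as $n^t/\alpha$ with $t\ge1$.

Our lower bounds use the following *parity model* with bias $\theta\in(0,1]$. The labels are uniform signs $x_i$. Each edge is *active* independently with probability $\alpha$, and inactive edges have weight zero. Given the labels, the active edges carry independent signs $\sigma_e$ with mean $\theta\prod_{i\in e}x_i$, and have weights $(3+\sigma_e)/4$. This model is identifiable.

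In the parity model, $n/(4m\alpha)$ queries find active edges covering at most $n/4$ vertices on average. The remaining labels are still independent uniform signs. Hence the order $n/\alpha$ cannot be improved by any method.

### 2.1 A Look at Related Approaches

Adaptive sampling for graph block models was studied by Yun and Proutière (2014), and more recently by Basu et al. (2026). The gains there are statistical, whereas ours are computational. Marcussen et al. (2026) study adaptive clause queries for planted assignments under one-sided noise.

The closest positive results concern tensor completion. Adaptive sampling (Krishnamurthy and Singh, 2013) and non-adaptive wedge sampling (Luo et al., 2026) both avoid the $n^{m/2}$ barrier when the requested entries can be observed. In our setting only a fraction $\alpha$ of the requests carry information, and both entries of a wedge do so with probability $\alpha^2$.

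For lower bounds we use the low-degree correlation of Schramm and Wein (2022). Mardia et al. (2024) proved low-degree bounds for non-adaptive queries to a planted clique, and asked about adaptive ones. Round hierarchies are known in property testing (Canonne and Gur, 2018).

Several ingredients have familiar sources. Trying all choices from a small seed set follows exhaustive sampling (Arora et al., 1999). Shortening parity relations in stages is reminiscent of Blum et al. (2003). The role of edge sets with $\partial F=\emptyset$ goes back to Feige et al. (2006). Charging a configuration to its last discovered edge is standard in the subgraph query problem (Conlon et al., 2019).

## 3. Sampling from Pools

Tetris builds an edge from $m-1$ vertices of an estimated cluster and one further vertex. In a very sparse hypergraph, useful estimates for single vertices are hard to obtain at the start. We therefore maintain *pools* of $\ell$-tuples whose joint labels are biased, and reduce $\ell$ from round to round.

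Suppose that pools of $\ell$-tuples of size $n^t$ are available. An edge can hold about $j=m/\ell$ such tuples together with $\ell'$ new vertices. There are $n^{jt+\ell'}$ edges of this form, with total weight about $n^{jt+\ell'-a}$. They can fill a new pool once

$$\ell'\approx a-\frac{tm}{\ell}.\tag{1}$$

This map has no positive fixed point if $a<2\sqrt{tm}$. The number of steps it takes to reach zero is the number of rounds. We now make this precise.

### 3.1 Schedules and Algorithm

A *schedule* is a finite rooted tree, independent of $n$. Every node $\nu$ has an integer length $\ell_\nu\ge1$, and every node except the root has an exponent $f_\nu$. Let $\bar f_\nu$ be the sum of the exponents of the children of $\nu$. We require the following.

- A leaf has length $1$ and exponent $0$.
- The lengths of a non-leaf node and of its children add up to $m$.
- The root has length $1$ and satisfies $\bar f_{\rm root}>a$.
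- Every other node, called *inner*, satisfies

$$0<f_\nu<\min\{t,\ \ell_\nu,\ \ell_\nu+\bar f_\nu-a\}.\tag{2}$$

To *test* an edge means to query it and then accept it with probability $w_e$.

**Algorithm Pools.** The input is a schedule and integers $h,M\ge1$.

1. Reserve $h$ vertices for each leaf, and $\ell_\nu$ blocks of $b=\lfloor n/\ln n\rfloor$ vertices for each inner node $\nu$. All these sets are disjoint. Let $V_\nu$ be the Cartesian product of the blocks of $\nu$. The unreserved vertices are called *free*.
2. A *run* selects one reserved vertex at each leaf, which forms the pool of that leaf. Perform Steps 3 and 4 for all $J=h^{\#\text{leaves}}$ runs in parallel.
3. Process the inner nodes upwards. A *candidate* at $\nu$ is an edge made of one tuple from each child's pool and one tuple $u\in V_\nu$. Test each candidate independently with probability $n^{f_\nu-\bar f_\nu}/(\alpha b^{\ell_\nu})$. The pool of $\nu$ is the set of $u$ that occur in an accepted candidate.
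4. A candidate at the root is made of one tuple from each child's pool and a free vertex $v$. Test each independently with probability $Mn^{-\bar f_{\rm root}}/\alpha$. The score of $v$ is its number of accepted candidates divided by $M$.
5. Collect the scores of $v$ into $\hat g(v)\in\mathbb R^J$, and cluster these vectors by $k$-means++ seeding. Label the reserved vertices arbitrarily.

The algorithm aborts rather than exceed $2JMn^t/\alpha$ queries. The conditions on the schedule make all testing probabilities $o(1)$. Nodes of equal height are processed together, so the number of rounds is the height of the tree. The tested candidates can be drawn without listing the others, so the runtime is within logarithmic factors of the budget.

## 4. Consistency of Algorithm Pools under Planted Partition Model

**Theorem 1.** *Assume one of the following.*

*(a) $t\ge1$, $R\ge2$ and $a\le c_R\sqrt{tm}-5t$.*

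*(b) $t=1$ and $a<\lfloor a_m\rfloor$.*

*Then there is a schedule, depending only on $m,a,t$ and of height at most $R$ in case (a), with the following property. For every identifiable model and every $\epsilon>0$, there are constants $h,M$ such that Algorithm Pools makes $O(n^t/\alpha)$ queries and, for all large $n$, achieves $\mathsf{Err}\le\epsilon n$ with probability at least $1-\epsilon$.*

Letting $\epsilon$ decrease slowly gives weak consistency with any budget $\omega(n^t/\alpha)$. No eigengap, rank or incoherence condition is placed on $\mathbf B$. For fixed $k$ and $a<\lfloor a_m\rfloor$, the theorem therefore settles both questions of Ghoshdastidar and Dukkipati recalled above: distinct slices suffice, and the worst-case sample size has order $n/\alpha$.

### 4.1 A Special Case

Let $m=7$ and $a=3-\varepsilon$ with small $\varepsilon$, and ignore arbitrarily small losses in the exponents.

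Four seeds and three new vertices give a pool of $n^{\varepsilon}$ triples. Replacing three of the seeds by a pooled triple gives $n^{2\varepsilon}$ triples, and repeating this gives nearly $n$.

Next, use edges made of a pooled triple, two seeds and a new pair. This gives $n^{\varepsilon}$ pairs. Replacing the two seeds by a pooled pair again gains a factor $n^\varepsilon$ per round.

Finally, two pooled pairs allow a pool of single vertices to grow in the same way.

The middle stage uses all $3+2+2=7$ positions of an edge. For $m=6$, Theorem 6 below shows that low-degree methods cannot pass $a=8/3$.

### 4.2 Proof of Theorem 1

The lemmas used here are proved in the appendix. The first solves recursion (1), and the second supplies the schedules.

**Lemma 2.** *Let $s,K>0$, $\xi_1=s$ and $\xi_{i+1}=s-K/\xi_i$. Then $\xi_1,\dots,\xi_R$ are all defined and positive if and only if $s>c_R\sqrt K$. In that case they are strictly decreasing.*

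**Lemma 3.** *A schedule exists under either assumption of Theorem 1. Under (a), its height is at most $R$.*

We next describe the labels found in a pool. For vectors $\mu_i$ indexed by $[k]^{\ell_i}$, write

$$\mathbf B(\mu_1,\dots,\mu_j,\tau)=\sum_{\tau_1,\dots,\tau_j}\mathbf B_{\tau_1\dots\tau_j\tau}\prod_i\mu_i(\tau_i).$$

Fix a run. At a leaf, let $\mu_\nu$ be the indicator of the selected vertex's label. At an inner node with children $\nu_1,\dots,\nu_j$, let

$$\mu_\nu(\tau)=\eta(\tau)\,\mathbf B(\mu_{\nu_1},\dots,\mu_{\nu_j},\tau),\qquad\tau\in[k]^{\ell_\nu},$$

where $\eta(\tau)$ is the product of $\eta$ over the entries of $\tau$. By induction, $\|\mu_\nu\|_1\le1$. For a class $c$, let $g(c)\in[0,1]^J$ collect the values $\mathbf B(\mu_{\nu_1},\dots,\mu_{\nu_j},c)$ at the root over all runs.

**Lemma 4.** *Run the algorithm without aborting. It stays within its budget with probability $1-o(1)$. Also with probability $1-o(1)$, the labels and pools are such that every free vertex satisfies*

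$$\mathsf E\big[\|\hat g(v)-g(\psi_v)\|_2^2\ \big|\ \text{labels, pools}\big]\le 2J/M .$$

Repeated contraction with $\mathbf B$ could conceivably erase the difference between two classes. The next lemma rules this out.

**Lemma 5.** *There is $\Delta>0$, depending only on $\mathbf B$, $\eta$ and the schedule, such that the following holds. If every class occurs among the reserved vertices of every leaf, then $\|g(c)-g(c')\|_2\ge\Delta$ for all $c\ne c'$.*

Choose $h$ so that the hypothesis of Lemma 5 holds with probability at least $1-\epsilon/3$. Condition on labels and pools for which the conclusions of both lemmas hold.

The expected cost of $k$-means++ seeding is at most $\kappa_0=8(\ln k+2)$ times the optimal $k$-means cost (Arthur and Vassilvitskii, 2007). The optimal cost is at most $\sum_v\|\hat g(v)-g(\psi_v)\|_2^2$.

Call a free vertex $v$ *bad* if its assigned centre is at distance at least $\Delta/2$ from $g(\psi_v)$. By the triangle inequality, the expected number of bad vertices is at most $16(1+\kappa_0)Jn/(M\Delta^2)$. For large $M$, there are fewer than $\frac n2\min\{\epsilon,\eta_1,\dots,\eta_k\}$ of them with probability at least $1-\epsilon/3$.

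Outside an event of probability $o(1)$, every class then has a free vertex that is not bad. Each of the $k$ disjoint open balls of radius $\Delta/2$ around the points $g(c)$ thus contains a centre, and so contains exactly one. All errors occur at bad vertices or at the $o(n)$ reserved ones. This proves Theorem 1. ∎

## 5. Limits of Iterative Sampling

We now work in the parity model. Let $H$ be the set of active edges that a scheme finds. For $a<m/2$ the model can be solved in polynomial time from the whole tensor (Feldman et al., 2015), so in that range any obstruction is due to the budget.

### 5.1 Low-Degree Hardness

We measure low-degree performance in two ways. A scheme is *sign-blind* if its queries depend on earlier answers only through which weights were non-zero. For such a scheme, let

$$\mathrm{Corr}_D(u,v)=\sup\big\{\mathsf E[\phi\,x_ux_v\mid H]\ :\ \mathsf E[\phi^2\mid H]\le1\big\}.$$

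Here $\phi$ ranges over polynomials of degree at most $D$ in $(\sigma_e)_{e\in H}$, with coefficients depending arbitrarily on $H,u,v$.

A general scheme may also use the signs, with unlimited computation. Suppose it outputs an estimate $\phi_{uv}\in[-1,1]$ of $x_ux_v$ for every pair. Once its coins and the set of all active edges are fixed, $\phi_{uv}$ is a multilinear polynomial in the signs. Let $\phi_{uv}^{\le D}$ be its part of degree at most $D$.

**Theorem 6.** *Assume one of the following.*

*(a) $t\ge1$, $a>c_R\sqrt{tm}+2t$, and the scheme has $R\ge1$ rounds.*

*(b) $t=1$, $a>a_m$, and $\theta\le\theta_0(m,a)$ for a suitable positive constant $\theta_0(m,a)$. The number of rounds is unrestricted.*

*Then there is $\delta>0$ such that the following hold with $D=\lfloor n^\delta\rfloor$ for every such scheme making at most $n^{t+\delta}/\alpha$ queries.*

1. *If the scheme is sign-blind, then $\mathrm{Corr}_D(u,v)\to0$ in probability for a uniformly random pair $\{u,v\}$.*
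2. *For any scheme, the average of $|\mathsf E[\phi_{uv}^{\le D}x_ux_v]|$ over all pairs tends to zero.*

We call the problem *low-degree hard* when these conclusions hold for some $\theta>0$. This is evidence of computational hardness, but it is not a bound against all polynomial-time algorithms. General implications of that kind can fail (Mao, 2026).

For an integer $A\ge2$, we have $A\le a_m$ exactly when $m+2\ge\ell(A+3-\ell)$ for all $\ell\ge3$. This is equivalent to $m+2\ge\lfloor(A+3)^2/4\rfloor$, and equality here gives $a_m=A$. It follows that $\lfloor a_m\rfloor=\lfloor\sqrt{4m+9}\rfloor-3$. Theorems 1 and 6 now give the following.

**Corollary 7.** *Consider a budget of order $n/\alpha$.*

1. *With $R\ge2$ rounds, partitioning is efficient for $a\le c_R\sqrt m-5$ and low-degree hard for $a>c_R\sqrt m+2$. In particular, for each $R$ and all large $m$, round $R+1$ strictly extends the feasible range.*
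2. *With unrestricted rounds, partitioning is efficient for $a<\lfloor a_m\rfloor$ and low-degree hard for $a>a_m$. The bounds coincide for $m=4,7,10,14,18,23,\dots$, where the threshold is $2,3,4,5,6,7,\dots$ respectively.*

The theorems also describe sparser hypergraphs. If $m\to\infty$ with $\sqrt m\ll a\ll m$, the critical budget for $R\ge2$ rounds is $n^t/\alpha$ with

$$t=(1+o(1))\,\frac{a^2}{4m\cos^2\frac{\pi}{R+1}} .$$

Uniform sampling corresponds to $t=m/2$.

**Remark 8.** On the parity model, Algorithm Pools can be made sign-blind. First run it while accepting every tested active edge. Lemma 4 with $\mathbf B\equiv1$ gives the same budget. With the same sampling coins, the true pools are subsets of these pools and can be computed afterwards.

A tuple in $V_\nu$ lies in $n^{f_\nu-\ell_\nu+o(1)}$ tested active candidates on average, so with high probability none lies in more than a constant number. Given the coins, membership in a true pool then depends on boundedly many signs, and the scores are polynomials of bounded degree. The algorithm's statistics thus belong to the class covered by Theorem 6.

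### 5.2 Proof of Theorem 6

A product of signs over an edge set $F$ is correlated with $x_ux_v$ only if $\partial F=\{u,v\}$. Accordingly, let

$$Z_S=\sum_{\substack{\emptyset\ne F\subseteq H\\ |F|\le2D,\ \partial F=S}}\theta^{|F|}.$$

**Lemma 9.** *The conclusions of Theorem 6 hold if*

$$\mathsf E Z_\emptyset=o(1)\qquad\text{and}\qquad\mathsf E\sum_{|S|=2}Z_S=o(n^2),\tag{3}$$

*both in the parity model and when the signs are independent and uniform.*

To prove (3), we use only that a new query is active with probability $\alpha$, independently of the past. This holds under both laws.

**A bounded number of rounds.** Put

$$W(H;D,z)=\sum_{F\subseteq H,\,|F|\le D}z^{|\partial F|}.$$

The empty set contributes $1$ to this sum. Later queries can be aimed at any vertex set, so we first bound all shifted versions of $W$ at once.

**Lemma 10.** *For every $H$, every $U\subseteq[n]$ and $0<y\le1$,*

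$$\sum_{F\subseteq H,\,|F|\le D}y^{|U\oplus\partial F|}\le W(H;2D,2y).$$

The next lemma bounds the effect of one batch of queries.

**Lemma 11.** *Let $H$ and $Q$ be fixed disjoint edge sets with $|Q|\le N$. Let $H'$ contain each edge of $Q$ independently with probability $\alpha$. For $0<z\le y\le1$ and $s>0$, set*

$$\lambda=(mD+2)^m\max\Big\{\alpha Nz^s,\ \alpha\sqrt{Nn^s(mD/y)^m}\Big\}.$$

*If $\lambda\le1/2$, then $\mathsf E\,W(H\cup H';D,z)\le W(H;D,z)+2\lambda\,W(H;2D,2y)$.*

Assume (a). Choose $t<t_1<t_2$ with $a-2t_2>c_R\sqrt{t_2m}$, and let $N=n^{t_1}/\alpha$. Lemma 2 with $s=a-2t_2$ and $K=t_2m$ gives $\xi_1>\dots>\xi_R>0$. Set $s_i=\xi_i+t_2$, $\rho_i=t_2/s_i$ and $\rho_0=0$. Then

$$\rho_0<\rho_1<\dots<\rho_R<1,\qquad s_i+m\rho_{i-1}\le a-t_2 .$$

Let $H_i$ be the set of active edges found in the first $i$ rounds. Put $z_i=n^{-\rho_i}$ and $D_i=2^{R-i+1}D$.

Conditionally on the past, apply Lemma 11 to the new queries of round $i$, with degree $D_i$, $z=z_i$, $y=z_{i-1}/2$ and $s=s_i$. We have $z\le y$ for large $n$. The two terms in the maximum are at most $n^{t_1-t_2}$ and $(2mD_i)^{m/2}n^{(t_1-t_2)/2}$. For small $\delta\le t_1-t$, we get $\lambda=o(1)$, and hence

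$$\mathsf E\,W(H_i;D_i,z_i)\le(1+o(1))\,\mathsf E\,W(H_{i-1};D_{i-1},z_{i-1}).$$

Since $H_0$ is empty, $\mathsf E\,W(H;2D,z_R)=1+o(1)$. As $z_R\ge1/n$, this gives (3).

**Unrestricted rounds.** The argument above halves the degree in each round, so a different one is needed. For $r\ge m$ and $U\subseteq[n]$, define

$$Y_U(H)=\sum_{F\subseteq H}\theta^{|F|}z^{|U\oplus\partial F|}\,\mathbb 1\{|U\oplus\partial F|+m|F|\le r\}.$$

The next lemma is proved by following $\sum_UY_U^p$ one query at a time.

**Lemma 12.** *Let $p,\ell\ge1$ be integers and $n^{-1/2}\le z\le1$. Suppose that*

$$\kappa=\alpha N\big((2\theta)^p+2^{p+m}z^\ell\big)+\alpha\,2^p\ell\,r^mz^{-m}(nz^2)^{\ell-1}<1 .$$

*Then every scheme with at most $N$ queries satisfies $\mathsf E\,Y_\emptyset(H)\le(1+z^p)^n/(1-\kappa)$.*

Assume (b), and let $\ell\ge3$ attain the minimum in $a_m$. At $\rho=1/\ell$, the quantity $\rho m+(1-2\rho)(\ell-1)$ equals $a_m$. We may therefore choose $\rho\in(1/\ell,1/2)$ and $\varepsilon\in(0,1)$ with

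$$\rho\ell\ge1+2\varepsilon,\qquad\rho m+(1-2\rho)(\ell-1)\le a-\varepsilon .$$

Take

$$z=n^{-\rho},\quad N=n^{1+\varepsilon}/\alpha,\quad p=\lceil\tfrac\varepsilon4\log_2n\rceil,\quad r=n^{\varepsilon/(4m)},\quad\theta_0=2^{-1-12/\varepsilon}.$$

Then $(2\theta)^p\le n^{-3}$ and $2^p\le2n^{\varepsilon/4}$, so $\kappa=O(n^{-\varepsilon/2})$. Also $(1+z^p)^n\to1$. Thus $\mathsf E\,Y_\emptyset(H)=1+o(1)$.

For $\delta<\varepsilon/(4m)$ we eventually have $2+2mD\le r$, and so

$$Y_\emptyset(H)\ge1+Z_\emptyset+z^2\sum_{|S|=2}Z_S .$$

This gives (3) and completes the proof. ∎

## 6. Conclusion

We have quantified the value of resampling in sparse planted hypergraphs. Each round shortens the tuples about which something is known, according to recursion (1). Up to lower-order terms, no scheme can discover short parity relations faster. Three questions remain open.

*(i) What is the exact threshold when $a_m$ is not an integer?* Our bounds place it between $\lfloor a_m\rfloor$ and $a_m$.

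*(ii) Can the lower bound be strengthened?* One would like to remove the restriction on $\theta$ in Theorem 6(b), and to derive hardness from that of uniformly sampled noisy XOR.

*(iii) Can the scheme be made practical?* Our constants grow quickly with $k$, $m$ and the size of the schedule, and we have not evaluated the method numerically. The results concern Algorithm Pools, and do not establish convergence of Tetris itself.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 2

If $s\ge2\sqrt K$, induction gives $\xi_i\ge\sqrt K$ for all $i$. Otherwise write $s=2\sqrt K\cos\varphi$ with $0<\varphi<\pi/2$. As long as the earlier terms are positive,

$$\xi_i=\sqrt K\,\frac{\sin((i+1)\varphi)}{\sin(i\varphi)}.$$

The first $R$ terms are therefore positive exactly when $(R+1)\varphi<\pi$. They decrease because $\xi_2<\xi_1$ and the map $\xi\mapsto s-K/\xi$ is increasing on $(0,\infty)$.

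### A.2 Proof of Lemma 3

Children are always taken as separate copies of subtrees already built. Leaves are added to bring the total length to $m$.

**Case (a).** Let $s=a+2t+1$ and $L=\lfloor a+t\rfloor+1\le s$. The assumption gives

$$s+c_R^2t/2\le s+2t\le c_R\sqrt{tm}.$$

Squaring yields $s^2\le c_R^2t(m-s)$. Thus $K=t(m-L)$ is positive, and $s\le c_R\sqrt K$.

Start from $j_1=0$. While $j_it\le a$, define

$$\ell_i=\lfloor a+t-j_it\rfloor+1,\qquad j_{i+1}=\lfloor(m-L)/\ell_i\rfloor .$$

Whenever these terms are defined, we have $t<\ell_i\le L$ and $\ell_{i+1}\le s-K/\ell_i$. If $\ell_1,\dots,\ell_R$ were all defined, induction would give $\xi_i\ge\ell_i>0$ for $i\le R$, contrary to Lemma 2. So the process stops at some $I\le R$ with $j_It>a$.

For $i<I$, let a node of level $i$ have length $\ell_i$, exponent $f$, and $j_i$ children of level $i-1$. Give the root $j_I$ children of level $I-1$. The lengths fit because $j_i\ell_{i-1}\le m-L$.

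We have $\ell_i+j_it-a>t$ for $i<I$, and $j_It>a$. So (2) and the root condition hold when $f<t$ is close enough to $t$.

**Case (b).** Let $A=\lfloor a_m\rfloor$ and $\varepsilon=A-a$. Choose $f\in(0,1)$ with $A(1-f)<\varepsilon/2$. Taking $\ell=3$ in the definition of $a_m$ gives $A\le(m+2)/3\le m/2$. Consequently,

$$m+2\ge\ell(A+3-\ell)\qquad\text{for all integers }\ell\ge2.\tag{4}$$

A node of length $A+1$ and exponent $f$ can be built from leaves alone.

Suppose that a node of length $\ell$ and exponent $f$ has been built, where $2\le\ell\le A+1$. Put $j=A+1-\ell$. By (4), $j\ell+2(\ell-1)\le m$. A new node of length $\ell-1$ can therefore have $j$ such children, together with a child of length $\ell-1$ and some exponent $g$. Initially we use $\ell-1$ leaves in place of the last child, so that $g=0$. Since

$$(\ell-1)+jf+g-a=g+\varepsilon-j(1-f)>g+\varepsilon/2,$$

the new node may take the exponent $\min\{f,g+\varepsilon/2\}$. Using it as the last child and repeating, we reach exponent $f$ in finitely many steps.

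By descending induction there is a node of length $1$ and exponent $f$. Give the root $A\le m-1$ such children. This is valid since $Af>a$.

### A.3 Proof of Lemma 4

Condition on the labels of the vertices reserved for leaves, and fix a run. Let $n_\nu(\tau)$ count the tuples with labels $\tau$ in the pool of $\nu$. We show by induction that $n^{-f_\nu}n_\nu(\tau)\to\mu_\nu(\tau)$ in probability. This is trivial for leaves.

The candidates at an inner node $\nu$ are distinct edges. Each contains a vertex reserved for $\nu$, which no candidate lower in the tree does. Given the labels and the children's pools, they are therefore tested and accepted independently.

By the induction hypothesis, the expected number of accepted candidates containing a given $u\in V_\nu$ with labels $\tau$ is

$$\beta=n^{f_\nu}b^{-\ell_\nu}\big(\mathbf B(\mu_{\nu_1},\dots,\mu_{\nu_j},\tau)+o(1)\big).$$

This is $o(1)$, since $f_\nu<\ell_\nu$. The tuple joins the pool with probability between $\beta-\beta^2/2$ and $\beta$, independently of the other tuples. There are $b^{\ell_\nu}(\eta(\tau)+o(1))$ tuples with labels $\tau$. So $n_\nu(\tau)$ is binomial with mean $n^{f_\nu}(\mu_\nu(\tau)+o(1))$. Since $f_\nu>0$, Chebyshev's inequality completes the induction. A union bound covers the finitely many runs.

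The number of queries at a node in one run is conditionally binomial. Its mean is at most $(1+o(1))n^{f_\nu}/\alpha=o(n^t/\alpha)$ at an inner node, and at most $(1+o(1))Mn/\alpha$ at the root. This proves the claim about the budget.

Root candidates contain a free vertex, so their weights play no part in forming any pool. Given the labels and all pools, each coordinate of $M\hat g(v)$ is a sum of independent Bernoulli variables. The corresponding coordinate of $\hat g(v)-g(\psi_v)$ has mean $o(1)$ and variance at most $(1+o(1))/M$. Summing over the $J$ coordinates gives the result.

### A.4 Proof of Lemma 5

Let $C_\ell\subseteq\mathbb R^{[k]^\ell}$ be spanned by the vectors $\tau\mapsto\mathbf B_{\tau'\tau}$ for $\tau'\in[k]^{m-\ell}$. By symmetry, contracting any $\ell$ modes of $\mathbf B$ with a vector in $C_\ell^\perp$ gives zero.

Let $L_\nu$ be the span of $\mu_\nu$ over all labellings of the leaves in the subtree of $\nu$. We claim that

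$$L_\nu+C_{\ell_\nu}^\perp=\mathbb R^{[k]^{\ell_\nu}}.\tag{5}$$

This is clear at a leaf. Suppose that it holds for the children of $\nu$. Their subtrees have disjoint leaves, which can be labelled independently. By multilinearity and (5), the vectors $\mathbf B(\mu_{\nu_1},\dots,\mu_{\nu_j},\cdot)$ span the same space as the contractions with arbitrary vectors. That space is $C_{\ell_\nu}$.

For an inner node it follows that $L_\nu=EC_{\ell_\nu}$, where $E$ is diagonal with entries $\eta(\tau)$. Since $E$ is positive definite, $EC_{\ell_\nu}$ meets $C_{\ell_\nu}^\perp$ only in zero. Counting dimensions gives (5).

At the root, the contractions span $C_1$. As the slices are distinct, for any $c\ne c'$ some vector in $C_1$ has different entries at $c$ and $c'$. Hence some labelling of the leaves separates $c$ from $c'$. Fix one such labelling for each pair, and let $\Delta$ be the smallest of the resulting differences. Under the hypothesis of the lemma, every labelling occurs in some run.

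### A.5 Proof of Lemma 9

Write $\sigma_F=\prod_{e\in F}\sigma_e$ and $x_S=\prod_{i\in S}x_i$. For a fixed set $F$ of active edges,

$$\mathsf E[\sigma_Fx_S]=\theta^{|F|}\,\mathbb 1\{\partial F=S\}.$$

For a sign-blind scheme, this identity also holds conditionally on $H$. If $\phi=\sum_{|F|\le D}\hat\phi(F)\sigma_F$, then

$$|\mathsf E[\phi\,x_ux_v\mid H]|\le Z_{\{u,v\}}\|\hat\phi\|_2 .$$

The Gram matrix of these monomials has unit diagonal, and its off-diagonal row sums are at most $Z_\emptyset$. So $\mathsf E[\phi^2\mid H]\ge(1-Z_\emptyset)\|\hat\phi\|_2^2$. When $Z_\emptyset<1$, this gives

$$\mathrm{Corr}_D(u,v)\le\frac{Z_{\{u,v\}}}{\sqrt{1-Z_\emptyset}}.$$

The first conclusion follows from (3) and Markov's inequality.

For a general scheme, fix the coins and the active set. Let $\mathsf E_0$ and $\mathsf P_0$ refer to uniform signs. Unqueried signs remain independent and uniform given the answers, so

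$$|\hat\phi_{uv}(F)|=\big|\mathsf E_0[\phi_{uv}\,\sigma_F\mathbb 1\{F\subseteq H\}]\big|\le\mathsf P_0(F\subseteq H).$$

Hence $|\mathsf E[\phi_{uv}^{\le D}x_ux_v]|\le\mathsf E_0Z_{\{u,v\}}$. Averaging over the coins, the active set and the pair gives the second conclusion.

### A.6 Proof of Lemma 10

Denote the left side by $\Gamma_U$, and let $\Gamma=\max_U\Gamma_U$. Expand $\Gamma_U^2$ as a sum over pairs $F,F'$. Put

$$S=U\oplus\partial F,\quad S'=U\oplus\partial F',\quad G=F\oplus F',\quad P=S\setminus S'.$$

Then $|G|\le2D$ and $P\subseteq\partial G=S\oplus S'$. Moreover,

$$|S|+|S'|=|\partial G|+2|S\cap S'|\ge|\partial G|+|(U\oplus P)\oplus\partial F| .$$

For fixed $G$ and $P$, the set $F$ determines $F'$. These pairs therefore contribute at most $y^{|\partial G|}\Gamma_{U\oplus P}$. There are $2^{|\partial G|}$ choices of $P$, so $\Gamma_U^2\le\Gamma\,W(H;2D,2y)$. Maximising over $U$ proves the lemma.

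### A.7 Proof of Lemma 11

Write $W^*=W(H;2D,2y)$. Separating the new edges in each term gives

$$\mathsf E\,W(H\cup H';D,z)\le W(H;D,z)+\sum_{d=1}^D\alpha^d\,\Sigma_d,$$

where

$$\Sigma_d=\sum_{\substack{G\subseteq Q\\|G|=d}}\ \sum_{\substack{F\subseteq H\\|F|\le D}}z^{|\partial F\oplus\partial G|}.$$

It suffices to show that $\alpha^d\Sigma_d\le\lambda^dW^*$.

**Attaching to the old edges.** For a tuple $T$ of distinct vertices, let $\Lambda(T)$ be the sum of $y^{|\partial F\setminus T|}$ over $F\subseteq H$ with $|F|\le D$ and $T\subseteq\partial F$. Set $\Lambda(T)=0$ if $T$ has a repeated entry. Lemma 10 and the bound $|\partial F|\le mD$ give

$$\Lambda(T)\le W^*,\qquad\sum_{T'\in[n]^g}\Lambda(T,T')\le(mD/y)^g\,W^*.\tag{6}$$

**Patterns.** Given $F$ and $G$, list the edges of $G$ as the rows of a $d\times m$ array, each row in increasing order. Pair up cells holding the same vertex, leaving one cell unpaired for each vertex of $\partial G$. Paired cells lie in different rows. Call an unpaired cell *attached* if its vertex lies in $\partial F$, and *open* otherwise.

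The pairing and the markings form a *pattern*. There are at most $(mD+2)^{md}$ patterns.

Fix a pattern, and let $o_i$ be the number of open cells in row $i$. If $T$ lists the attached vertices, then

$$|\partial F\oplus\partial G|=\sum_io_i+|\partial F\setminus T|.$$

Since $z\le y$, the pattern contributes at most $z^{\sum_io_i}\sum\Lambda(T)$ to $\Sigma_d$. The last sum is over arrays whose rows are edges of $Q$ and whose paired cells agree.

**Summing over one pattern.** Call row $i$ *light* if $o_i<s$, and suppose that there are $l$ light rows. The other rows can be filled in at most $N^{d-l}$ ways, and $z^{\sum_io_i}\le z^{s(d-l)}$. Fix those rows.

For a light row $i$, let $u_i$ list the entries of its unpaired cells. Let $q_i(u_i)$ count the edges of $Q$ with these entries in these cells, so that $\sum_{u_i}q_i(u_i)\le N$.

Once all the $u_i$ are fixed, each remaining variable is the common entry of a pair of cells in two light rows. We use the following case of the inequality of Finner (1992). If every variable occurs in exactly two of the non-negative functions $\chi_i$, then

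$$\sum\prod_i\chi_i\le\prod_i\Big(\sum\chi_i^2\Big)^{1/2},$$

where each sum on the right is over the variables of that function. It follows by applying Cauchy–Schwarz to one variable at a time.

Take $\chi_i$ to be the indicator that row $i$ lists an edge of $Q$. The number of completions is then at most $\prod_iq_i(u_i)^{1/2}$. A further application of Cauchy–Schwarz, together with both parts of (6), gives

$$\sum_{(u_i)}\Lambda(T)\prod_iq_i(u_i)^{1/2}\le N^{l/2}\Big(\sum_{(u_i)}\Lambda(T)^2\Big)^{1/2}\le\big(Nn^s(mD/y)^m\big)^{l/2}\,W^*.$$

Here we used that the light rows have at most $sl$ open cells and at most $ml$ attached cells.

The pattern therefore contributes at most

$$(\alpha Nz^s)^{d-l}\Big(\alpha\sqrt{Nn^s(mD/y)^m}\Big)^{l}\,W^*$$

to $\alpha^d\Sigma_d$. Summing over patterns completes the proof.

### A.8 Proof of Lemma 12

Let $\Phi(H)=\sum_{U\subseteq[n]}Y_U(H)^p$. Then $\Phi(\emptyset)\le(1+z^p)^n$ and $1\le Y_\emptyset\le\Phi$.

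For any edge set $H$ and any $m$-set $e$, define

$$X_{U,e}(H)=\sum_{F\subseteq H}\theta^{|F|}z^{|S|}\,\mathbb 1\{|S|+m|F|\le r-m\},\qquad S=U\oplus e\oplus\partial F .$$

We have $X_{U,e}\le Y_{U\oplus e}$. If $e\notin H$, then $Y_U(H\cup\{e\})=Y_U(H)+\theta X_{U,e}(H)$. Split $X_{U,e}=X'_{U,e}+X''_{U,e}$ according as $|S\cap e|\ge\ell$ or $|S\cap e|<\ell$.

**Terms of the first kind.** Removing $S\cap e$ from $S$ extracts a factor of at most $z^\ell$. The remaining set is $(U\oplus O)\oplus\partial F$, where $O=e\setminus S$. Therefore

$$X'_{U,e}\le z^\ell\sum_{O\subseteq e}Y_{U\oplus O}.\tag{7}$$

**Terms of the second kind.** Put $S_0=U\oplus\partial F$ and $o=|S\cap e|=|e\setminus S_0|<\ell$. Then $|S|=|S_0|+2o-m$, so the size constraint implies $|S_0|+m|F|\le r$. For given $F$ and $o$ there are at most $r^mn^o$ choices of $e$. As $nz^2\ge1$, summing over all $m$-sets gives

$$\sum_eX''_{U,e}\le\ell\,r^mz^{-m}(nz^2)^{\ell-1}\,Y_U.\tag{8}$$

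**Adding one edge.** For $X,Y\ge0$, considering the cases $\theta X\le Y$ and $\theta X>Y$ shows that

$$(Y+\theta X)^p-Y^p\le2^pY^{p-1}X+(2\theta)^pX^p .$$

Hölder's inequality gives $\sum_UY_U^{p-1}Y_{U\oplus O}\le\Phi$. Together with (7), this shows that adding $e$ increases $\Phi(H)$ by at most

$$\Psi(H,e)=\big((2\theta)^p+2^{p+m}z^\ell\big)\Phi(H)+2^p\sum_UY_U(H)^{p-1}X''_{U,e}(H).$$

This quantity is non-decreasing in $H$.

**Summing over queries.** We may assume that the queries $e_1,e_2,\dots$ are distinct. Let $H^{(i)}$ be the set of active edges found before query $i$, and let $H$ be the final set. Each query is active with conditional probability $\alpha$, so

$$\mathsf E\,\Phi(H)-\Phi(\emptyset)\le\alpha\,\mathsf E\sum_i\Psi(H^{(i)},e_i)\le\alpha\,\mathsf E\sum_i\Psi(H,e_i)\le\kappa\,\mathsf E\,\Phi(H).$$

The last step uses (8) and the fact that there are at most $N$ distinct queries. For fixed $n$ the function $\Phi$ is bounded, so rearranging proves the lemma.
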